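# Correcting the distributed Hill estimator after the fact: what the local estimates reveal about their bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known bias corrections for the distributed Hill estimator require the machines to compute new statistics. We ask what can be done when the central machine holds only the $m$ local Hill estimates, all based on the same number $k$ of exceedance ratios. Their mean, variance and third cumulant yield an asymptotically unbiased estimator, even if the second order parameter is unknown. We then study the minimax error over all functions of the local estimates under a second order bound. When the bias dominates, the oracle rate is attainable for $k=1$, and each further exceedance ratio costs a logarithmic factor. A phase transition occurs when $k$ is logarithmic in the ratio of bias to standard deviation. When $k$ is a power of this ratio, the minimax error follows a staircase, whose steps we determine with exact constants.

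## 1 Introduction

Let $F$ be a distribution function whose tail quantile function $U(t)=F^{\leftarrow}(1-1/t)$ varies regularly with extreme value index $\gamma>0$. Suppose that $N=mn$ i.i.d. observations from $F$ are split equally over $m$ machines, and let $M_j^{(1)}\ge\dots\ge M_j^{(n)}$ be the order statistics on machine $j$. This machine reports the estimator of Hill (1975),
$$
\hat\gamma_{j,k}=S_j/k,\qquad S_j=\sum_{i=1}^k\log\big(M_j^{(i)}/M_j^{(k+1)}\big).
$$
The average $\hat\gamma_{DH}$ of the reports is the distributed Hill estimator of Chen, Li and Zhou (2022). Averaging divides the variance by $m$ and leaves the bias unchanged, so the bias dominates when there are many machines.

The literature offers two responses. Chen, Li and Zhou (2021) remove the bias by collecting five statistics from each machine, computed at two different levels. Daouia, Padoan and Stupfler (2021) find the best weighted average of the local estimates. For identical machines all weighted averages have the same bias, and their bias-reduced versions need local estimates of second order parameters. In both cases one must return to the data.

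This may be impossible. Think of insurers that have published Hill estimates at the level suited to their own sample size. Remark 4 of Chen, Li and Zhou (2021) points out that locally optimal levels are too high for pooling, and recommends coordinating them in advance. We ask what can be recovered if nobody did: *how accurately can $\gamma$ be estimated from $\hat\gamma_{1,k},\dots,\hat\gamma_{m,k}$ alone?*

All reports share the same bias, so it may seem undetectable. However, for Pareto data they follow a gamma distribution with known shape $k$, and the bias distorts this shape. Let $\rho=-\beta<0$ be the second order parameter, $a\asymp(k/n)^\beta$ the order of the bias, $\lambda=\sqrt{km}\,a\to\infty$ and $\Lambda=\log\lambda^2$. We obtain the following minimax errors. The oracle rate, based on all $N$ observations, is $N^{-\beta/(1+2\beta)}$ (Hall and Welsh, 1984; Drees, 1998).

| Range of $k$ | Minimax error from the local estimates |
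|---|---|
| $k$ fixed | $\asymp(\Lambda^{k-1}/N)^{\beta/(1+2\beta)}$ |
| $k\asymp\Lambda$ | a power of $\lambda$ below $a$, and a power of $\lambda$ above the oracle rate |
| $\log k\ll\Lambda\ll k$ | $a\,(1+2\beta)^{-(1+o(1))\Lambda/\log(k/\Lambda)}$ |
| $k^R\ll\lambda^2\ll k^{R+1}$, $R=0,1,\dots$ | $\sim\mu_Ra$, with $\mu_R$ given in (6) |

To our knowledge, neither nonlinear bias corrections nor lower bounds have been given for this problem. The closest result is Proposition 3.2 of Boucheron and Thomas (2015), which expands the variance of the Hill estimator and corresponds to the case $r=2$ of our Proposition 1. Cancelling bias by combining estimators is the generalized jackknife idea; see Gomes, Martins and Neves (2002). The Laguerre analysis of gamma sums is classical (Eagleson, 1964). Moment matching was used by Duval (2014) for aggregated compound Poisson data, and its duality with polynomial approximation is familiar from Cai and Low (2011).

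Section 2 sets out the model and the estimators, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Appendix. We write $x\ll y$ for $x/y\to0$, and $x\asymp y$ when $x/y$ is bounded away from zero and infinity.

## 2 Bias Correction Methodology

Fix $\beta,C_0>0$, $t_0>1$ and $0<\gamma_1<\gamma_2$. Let $\mathcal F$ be the class of distributions for which $\gamma\in[\gamma_1,\gamma_2]$, $U(t_0)>0$ and
$$
U(t)=U(t_0)\exp\Big\{\gamma\int_{t_0}^t\frac{1+\eta(v)}{v}\,dv\Big\},\qquad|\eta(t)|\le C_0t^{-\beta},\qquad t\ge t_0.\tag{1}
$$
This is the von Mises form of the second order bound, as in Boucheron and Thomas (2015). Put
$$
a=C_0(k/n)^\beta,\qquad\lambda=\sqrt{km}\,a,\qquad\Lambda=\log\lambda^2 .
$$
In this notation the oracle rate is of order $a\lambda^{-2\beta/(1+2\beta)}$. We assume throughout that, as $N\to\infty$,
$$
n\to\infty,\qquad\log m=O(\log n),\qquad\sqrt k\,a=O(1),\qquad\lambda\to\infty.\tag{2}
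$$
The third condition says that $k$ is at most of the order that is optimal for one machine. The fourth says that $k$ is too large for the average.

We measure accuracy by
$$
\mathcal E_N=\inf\Big\{x:\ \sup_{F\in\mathcal F}\mathbb P_F(|\hat\gamma/\gamma-1|>x)\le\tfrac14\ \text{ for some }\hat\gamma=\hat\gamma(S_1,\dots,S_m)\Big\}.
$$

We use two devices. Both rest on the fact that $S_j/\gamma$ is Gamma$(k)$ for Pareto data.

First, the $r$th cumulant of $S_j$ is then $k(r-1)!\gamma^r$. With $\hat\kappa_r$ the $r$th cumulant of the empirical distribution of $S_1,\dots,S_m$, define
$$
\hat\gamma^{(r)}=\Big|\frac{\hat\kappa_r}{k(r-1)!}\Big|^{1/r},\qquad r=1,2,\dots\tag{3}
$$
Here $\hat\gamma^{(1)}=\hat\gamma_{DH}$. These estimators have different biases, which can be played against each other.

Second, let $D$ denote differentiation. If $\psi(0)=0$, then $\phi=(1-D)^k\psi$ has mean zero under Gamma$(k)$. We can therefore estimate $\gamma$ by locating a sign change of
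$$
\theta\mapsto\sum_{j=1}^m\phi(S_j/\theta).\tag{4}
$$
The operator $(1-D)^k$ undoes the summation carried out on the machines, and $\psi'$ determines which part of the tail is used.

## 3 Main results

### 3.1 An asymptotically unbiased estimator

Let $Y$ be the $(k+1)$th largest of $n$ independent Pareto (1) variables, and let $\bar Y=\max(Y,\sqrt{n/k})$.

**Proposition 1.** Assume (2). For each fixed $r$, uniformly over $\mathcal F$,
$$
\frac{\hat\gamma^{(r)}}{\gamma}-1=\int_0^\infty\frac{t^{r-1}e^{-t}}{(r-1)!}\,\mathbb E\,\eta(\bar Ye^t)\,dt+O(a^2)+O_P\big(k^{r/2-1}m^{-1/2}\big).
$$

If $\eta(t)$ is proportional to $t^\rho$, the integral is proportional to $(1-\rho)^{-r}$. The biases thus form a geometric sequence, which Aitken's extrapolation removes:
$$
\tilde\gamma=\hat\gamma^{(1)}-\frac{(\hat\gamma^{(1)}-\hat\gamma^{(2)})^2}{\hat\gamma^{(1)}-2\hat\gamma^{(2)}+\hat\gamma^{(3)}}.\tag{5}
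$$
This estimator has no tuning parameter.

**Theorem 1.** Assume (1) and (2), with $\eta(t)=At^\rho+O(t^{\rho+\tilde\rho})$ for some $A\ne0$ and $\tilde\rho<0$. Let $k$ be fixed or tend to infinity, and suppose that
$$
\sqrt{m/k}\;a\to\infty,\qquad\sqrt{m/k}\;a\,\{a+(n/k)^{\tilde\rho}\}\to0.
$$
Then $\sqrt{km/v_k}\,(\tilde\gamma-\gamma)\xrightarrow{d}N(0,\gamma^2)$, where $\nu=1-1/\rho$ and
$$
v_k=1+2(k+1)\nu^2+\tfrac16(k+1)(k+2)\nu^4 .
$$

**Remark 1.** For fixed $k$, the rate and the conditions on the level match those in Theorem 2 of Chen, Li and Zhou (2021). Their four additional statistics and their second level are therefore not needed for asymptotic unbiasedness. They do give a considerably smaller variance factor, $1+\nu^2$ in place of $v_k$.

### 3.2 The minimax error

From now on $\eta$ is only assumed to obey the bound in (1). For $R=0,1,\dots$, let
$$
\mu_R=\min\Big\{\int_0^\infty|P(t)|e^{-(1+\beta)t}dt:\ P\text{ a polynomial},\ \deg P\le R,\ \int_0^\infty P(t)e^{-t}dt=1\Big\}.\tag{6}
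$$
Write a minimizer as $P(t)=\sum_{r=1}^{R+1}w_rt^{r-1}/(r-1)!$.

**Theorem 2.** Assume (2) and $k\to\infty$, and fix $R\ge0$.

(i) If $\lambda^2/k^R\to\infty$, then $\limsup\mathcal E_N/a\le\mu_R$. This bound is achieved by $\sum_rw_r\hat\gamma^{(r)}$.

(ii) If $\lambda^2/k^{R+1}\to0$, then $\liminf\mathcal E_N/a\ge\mu_R$.

Moreover, $1/(1+\beta)=\mu_0>\mu_1>\dots>0$.

**Remark 2.** At the locally optimal level $\sqrt k\,a\asymp1$ we have $\lambda^2\asymp m$. For $m\ll k$, the plain average is thus asymptotically minimax, including the constant, among all functions of the reports. The minimax error drops each time $m$ passes a power of $k$, and is flat in between. For $\rho=-1$, the first drop is from $\mu_0=0.5$ to $\mu_1\approx0.23$.

For smaller $k$, the rate itself can be improved.

**Theorem 3.** Assume (2).

(i) There are constants $c,C>0$ such that, if $k\le c\Lambda$ and $N$ is large,
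$$
C^{-k}\le\mathcal E_N\Big/\Big\{\frac{(\Lambda/k)^{k-1}}{N}\Big\}^{\beta/(1+2\beta)}\le C^k.
$$

(ii) If $k\asymp\Lambda$, then all limit points of $\log(a/\mathcal E_N)/\log\lambda$ lie in the open interval $\big(0,\,2\beta/(1+2\beta)\big)$.

(iii) If $\log k\ll\Lambda\ll k$, then
$$
\log\frac a{\mathcal E_N}\sim\frac{\Lambda\log(1+2\beta)}{\log(k/\Lambda)}.
$$

The upper bounds are achieved by estimators based on (4).

**Remark 3.** Every sequence satisfying (2) has a subsequence on which $k\ll\Lambda$, or $k\asymp\Lambda$, or $\log k\ll\Lambda\ll k$, or $\Lambda=O(\log k)$. In the last case $\mathcal E_N\asymp a$ by Theorem 2. Hence the local estimates allow one to

- attain the oracle rate if and only if $k=1$ eventually;
- attain it up to a factor $\lambda^{o(1)}$ if and only if $k=o(\log\lambda)$;
- improve on $\hat\gamma_{DH}$ by a power of $\lambda$ if and only if $k=O(\log\lambda)$;
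- improve on the rate of $\hat\gamma_{DH}$ at all if and only if $k=\lambda^{o(1)}$.

## 4 Discussion

The results suggest a rule for reporting. If the number of eventual participants is unknown, each should release a Hill estimate with very small $k$. For example, the single ratio $M_j^{(1)}/M_j^{(2)}$ supports the oracle rate even when $m$ is an arbitrarily large fixed power of $n$. In contrast, estimates at the locally optimal level never improve on the rate of one machine under (2).

Three limitations remain. First, the estimators in Theorems 2 and 3 use the parameters of the class $\mathcal F$, whereas (5) does not. Second, we have not identified the exponent in Theorem 3(ii), nor the constant at the boundaries $\lambda^2\asymp k^R$. Third, the corrections are derived for independent observations from a common distribution. Serial dependence or heterogeneity may also change the spread of the reports, and we have not examined finite sample performance.

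## A Proofs

### A.1 Preliminary

Put $b=1+\beta$ and let $N$ be large. The constants $c,C>0$ may change from line to line, and depend only on $\mathcal F$, on the constants implicit in (2), and on indices declared fixed. By (2), $k/n\le Cn^{-1/(1+2\beta)}$ and $\lambda^2\le Cm$. Therefore
$$
a\le n^{-c},\qquad\Lambda\le C\log(1/a).\tag{7}
$$

Let $\tau=\log(kY/n)$. Binomial tail bounds give, for $t\ge0$,
$$
\mathbb P(\tau>t)\le\min\{e^{-k(e^{-t}-1+t)},\,e^{(k+1)(1-t)}\},\qquad\mathbb P(\tau<-t)\le e^{-k(e^t-1-t)}.\tag{8}
$$
In particular, $e^{-\tau}$ and $\sqrt k\,\tau$ have bounded moments of every fixed order.

Let $E,E_1,E_2,\dots$ be independent standard exponential variables, independent of $Y$. For a function $g$, write $G(t)=\int_0^tg$. By Rényi's representation, on $\{Y\ge t_0\}$ each $S_j$ has the form
$$
S=\gamma\sum_{i=1}^k\{E_i+G(E_i)\},\qquad g(t)=\eta(Ye^t),\qquad|g(t)|\le a_Ye^{-\beta t},\qquad a_Y=ae^{-\beta\tau}.\tag{9}
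$$
By (8), $m\,\mathbb P(Y\ne\bar Y)\to0$. In all proofs other than those of lower bounds, we therefore replace $Y$ by $\bar Y$ without changing notation. Then $a_Y\le C\sqrt a$, and the moment bounds remain valid.

Suppose that $|g|\le\varepsilon\le1/10$, and let $f$ and $\bar f$ be the density and survival function of $W=E+G(E)$. At $w=t+G(t)$,
$$
\bar f(w)=e^{-t}=\{1+g(t)\}f(w),\qquad\text{so}\qquad|f(w)-e^{-w}|\le C\varepsilon(1+w)e^{-(1-2\varepsilon)w}.\tag{10}
$$

Finally, $s=z/(1-z)$ maps $|z|<1$ onto $\operatorname{Re}s>-1/2$. The Laguerre polynomials $L_r$, defined by
$$
(1+s)^ke^{-sx}=\sum_{r\ge0}L_r(x)z^r,\tag{11}
$$
form a complete orthogonal system for Gamma$(k)$, with squared norms $\binom{k+r-1}{r}$.

**Lemma 1.** Let $H=a^{-1/10}$ and $k\le H$. Let $\psi\in C^k[0,\infty)$ with $\psi(0)=0$, and suppose that $K=\psi'$ is a polynomial or has compact support. Assume that $\int_0^\infty K(w)e^{-w}dw=1$ and that, for $0\le l<k$,
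$$
\int_0^\infty|K^{(l)}(w)|e^{-(1-2/H)w}dw\le H^{l+1},\qquad\int_0^\infty|K^{(l)}(w)|e^{-(b-2/H)w}dw\le BH^l.\tag{12}
$$
Let $\phi=(1-D)^k\psi$, and assume that $\mathbb E\phi(S/\theta)^2\le\sigma^2$ whenever $F\in\mathcal F$ and $|\gamma/\theta-1|\le2\sqrt a$. If $\delta:=aB+\sigma/(k\sqrt m)=O(a)$, then $\mathcal E_N\le C\delta$.

*Proof.* Put $q=\gamma/\theta$ with $|q-1|\le2\sqrt a$, and condition on $Y$. Then $S/\theta$ is a sum of $k$ independent copies of $W=q\{E+G(E)\}$. Apply (10) with $q-1+qg$ in place of $g$. This gives $\bar f-f=u_1+u_2$, where $u_1=(q-1)f$ and
$$
|u_1(w)|\le C|q-1|e^{-(1-1/H)w},\qquad|u_2(w)|\le Ca_Ye^{-(b-1/H)w}.
$$
For a $C^1$ function $v$ whose derivative has at most polynomial growth,
$$
\mathbb E(1-D)v(x+W)=v(x)+\int_0^\infty v'(x+w)(\bar f-f)(w)\,dw.
$$
Applying this identity $k$ times, we obtain
$$
\mathbb E\{\phi(S/\theta)\mid Y\}=\sum_{l=1}^k\binom kl\int_0^\infty K^{(l-1)}(w)\,(u_1+u_2)^{*l}(w)\,dw .
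$$
By (10) and (12), $\int Kf=1+O(\sqrt aH^2)$. The term $l=1$ is thus $k\{(q-1)(1+o(1))+O(a_YB)\}$.

For $l\ge2$, separate $u_2^{*l}$ from the products containing a factor $u_1$:
$$
|(u_1+u_2)^{*l}(w)|\le\frac{(C\sqrt a\,w)^{l-1}}{(l-1)!}\big\{|q-1|e^{-(1-1/H)w}+a_Ye^{-(b-1/H)w}\big\}.
$$
Since $w^{l-1}/(l-1)!\le H^{l-1}e^{w/H}$, the $l$th term is at most $k(Ck\sqrt aH^2)^{l-1}(H|q-1|+a_YB)$ in absolute value. As $k\sqrt aH^2\le H^{-2}$, we conclude that, uniformly,
$$
k^{-1}\mathbb E\phi(S/\theta)=(q-1)\{1+o(1)\}+O(aB).\tag{13}
$$

Let $\hat\gamma$ be the smallest $\theta\in e^{\delta\mathbb Z}$ with $|\log(\theta/\hat\gamma_{DH})|\le\sqrt a$ at which (4) is nonpositive. If there is none, let $\hat\gamma=\hat\gamma_{DH}$. Proposition 1, whose proof does not use this lemma, gives $\hat\gamma_{DH}/\gamma-1=O_P(a)$.

Let $x$ be a large constant, and consider a grid point with $x\delta\le|\log q|\le\frac32\sqrt a$. By (13) and Chebyshev's inequality, (4) fails to have the sign of $q-1$ with probability at most $C\delta^2/\log^2q$. These probabilities sum to at most $C/x$. Hence $|\log(\hat\gamma/\gamma)|\le(x+1)\delta$ with probability at least $1-C/x-o(1)$. ∎

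The remaining lemmas serve the lower bounds. For $v(z)=\sum_rd_rz^r$, put $\|v\|_k^2=\sum_r|d_r|^2/\binom{k+r-1}r$. This norm decreases in $k$. For $k=1$ it is the Hardy norm, and for $k\ge2$ polar coordinates give
$$
\|v\|_k^2=\frac{k-1}{\pi}\int_{|z|<1}|v(z)|^2(1-|z|^2)^{k-2}\,d^2z.\tag{14}
$$
In both cases it is monotone in $|v|$.

**Lemma 2.** Let $W$ be as in (10), and put $h(z)=(1+s)\mathbb Ee^{-sW}-1$. The $\chi^2$-divergence of the sum of $k$ independent copies of $W$ from Gamma$(k)$ equals $\|(1+h)^k-1\|_k^2$. It is at most $(1+C\varepsilon^2)^k-1$.

*Proof.* By (10), the divergence of $W$ from $E$ is at most $C\varepsilon^2$. Tensorization and the data processing inequality give the bound. In particular, the likelihood ratio of the sum is square integrable. By (11), the expectation of $L_r$ at the sum is the $r$th Taylor coefficient of $(1+h)^k$. Parseval's identity completes the proof. ∎

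Given $T>0$ and $g$, put $t_1=ne^T/k$. Let $F_{T,g}$ be the distribution with $U(1)=1$ and
$$
\frac{d\log U(t)}{d\log t}=\begin{cases}1,&t<t_1,\\1+g(\log(t/t_1)),&t\ge t_1.\end{cases}
$$
Let $\chi^2$ denote the divergence of the law of $S$ under $F_{T,g}$ from Gamma$(k)$.

**Lemma 3.** Suppose that $|g|\le\varepsilon\le Ca$, and that the function $h$ of Lemma 2 satisfies $|h(z)|\le\varepsilon|z|^J$ for an integer $J\ge1$.

(a) If $ka\le1$, then $\chi^2\le C^lk^2\varepsilon^2e^{-T}(l/T)^{l-1}$ for every integer $1\le l\le k$.

(b) If $J\ge2$, $\Lambda\ll k$ and $T=\sqrt{6\Lambda/k}$, then $m\chi^2\le C\lambda^2k(2J/k)^J+o(1)$.

*Proof.* Let $\chi^2(\tau)$ be the divergence conditional on $\tau$. By convexity, $\chi^2\le\mathbb E\chi^2(\tau)$. Since $ka^2=O(1)$, Lemma 2 gives $\chi^2(\tau)\le Ck\varepsilon^2$ for every $\tau$.

If $u=T-\tau\ge0$, the log-excesses have density $e^{-w}$ for $w<u$ and $e^{-u}f(w-u)$ for $w\ge u$. Hence
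$$
\chi^2(\tau)=\big\|\{1+e^{-u(1+s)}h\}^k-1\big\|_k^2,\qquad|e^{-u(1+s)}|\le e^{-u/2}.\tag{15}
$$

(a) Since $k\varepsilon\le C$, (15) is at most $Ck^2\varepsilon^2Q$, where $Q=\|e^{-u(1+s)}\|_l^2\le e^{-u}$. For $l\ge2$, change variables to $s=x+iy$ in (14):
$$
Q=\frac{l-1}\pi\iint_{x>-1/2}\frac{e^{-2u(1+x)}(1+2x)^{l-2}}{|1+s|^{2l}}\,dx\,dy\le C^le^{-u}\frac{(l-1)!}{u^{l-1}}.
$$
Together, the two bounds give $Q\le C^le^{-u}\{l/(l+u)\}^{l-1}$. Since $l/(l+u)\le(l+\tau_+)/T$,
$$
\chi^2(\tau)\le C^lk^2\varepsilon^2e^{-T}(l/T)^{l-1}\cdot e^\tau(1+\tau_+/l)^{l-1}.
$$
This also holds for $\tau>T$, because $\chi^2(\tau)\le Ck\varepsilon^2$. The last factor is at most $e^{(2-1/k)\tau_+}$, whose expectation is bounded by (8).

(b) For $\tau\le T$, the function inside the norm in (15) is bounded in modulus by $k\varepsilon|z|^Je^{k\varepsilon|z|^2}$. By (14),
$$
\chi^2(\tau)\le k^3\varepsilon^2\int_0^\infty x^Je^{-kx/2}dx\le2k^2\varepsilon^2(2J/k)^J.
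$$
By (8), $\mathbb P(\tau>T)\le e^{-kT^2/3}=\lambda^{-4}$. This event therefore contributes $O(\lambda^{-2})$ to $m\chi^2$. ∎

**Lemma 4.** Let $J\ge1$ be an integer and $0<\varepsilon\le c$. Put $\delta=\varepsilon\{2b(1+\varepsilon)-1\}^{-J}$. There is a function $g$ such that
$$
|(1+\delta)\{1+g(t)\}-1|\le C\varepsilon e^{-\beta t},\qquad|h(z)|\le2\varepsilon|z|^J,
$$
where $c$ and $C$ do not depend on $J$.

*Proof.* Put $b'=b(1+\varepsilon)$ and $\Theta(s)=\{-s/(s+2b')\}^J$, so that $\delta=\varepsilon\Theta(-1)$. Let $f(w)-e^{-w}$ be the inverse Laplace transform of
$$
-\frac{\varepsilon\,\Theta(s)}{(1+s)(1+\delta+s)}.
$$
Move the inversion contour to $\operatorname{Re}s=-b'$, where $|\Theta|=1$. The pole at $-1$ contributes $-e^{-w}$. Hence
$$
f(w)=\frac{\Theta(-1-\delta)}{\Theta(-1)}e^{-(1+\delta)w}+O(\varepsilon e^{-b'w}).
$$
The ratio is $1+O(J\delta)=1+O(\varepsilon)$, and $b'\ge b(1+\delta)$. Thus $f>0$, and $\int f=1$ because $\Theta(0)=0$. Integrating the expansion gives $(1+\delta)\bar f/f=1+O(\varepsilon\bar f^{\,\beta})$. Defining $g$ by the identity in (10) proves the first claim.

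For the second, $h=-\varepsilon\Theta(s)/(1+\delta+s)$, and $|s/(s+2b')|\le|s/(s+1)|=|z|$ when $\operatorname{Re}s>-1/2$. ∎

### A.2 Proofs for Section 3

*Proof of Proposition 1.* By scaling, take $\gamma=1$. In (9) we have $|G|\le a_Y/\beta$. For complex $|s|\le1/2$, it follows that
$$
(1+s)\,\mathbb E\big(e^{-s\{E+G(E)\}}\mid Y\big)=1-s\int_0^\infty e^{-(1+s)t}g(t)\,dt+O(a_Y^2).
$$
Take logarithms and apply Cauchy's estimates. With $p_r$ the Gamma$(r)$ density,
$$
\kappa_r(S\mid Y)=k(r-1)!\{1+rI_r(\tau)+O(a_Y^2)\},\qquad I_r(\tau)=\int_0^\infty p_r(t)\,\eta(ne^{\tau+t}/k)\,dt.
$$
The total variation of $p_r$ on $\mathbb R$ is at most 2, so $|I_r(\tau)-I_r(0)|\le2\max(a,a_Y)|\tau|$. Each conditional cumulant therefore differs from a constant by $O(\sqrt k\,a)$ in every $L^p$.

The law of total cumulance (Brillinger, 1969) expresses $\kappa_r(S)$ as a sum over the partitions $\pi$ of $\{1,\dots,r\}$. The term for $\pi$ is the joint cumulant of the variables $\kappa_{|V|}(S\mid Y)$, $V\in\pi$. Joint cumulants of two or more variables are translation invariant, and $\sqrt k\,a=O(1)$. Hence every partition with at least two blocks contributes $O(ka^2)$, and
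$$
\kappa_r(S)=k(r-1)!\{1+r\,\mathbb EI_r(\tau)+O(a^2)\}.\tag{16}
$$
In particular, $(S-\mathbb ES)/\sqrt k$ has bounded moments of every fixed order. Its empirical cumulants thus have errors $O_P(m^{-1/2})$, that is, $\hat\kappa_r-\kappa_r(S)=O_P(k^{r/2}m^{-1/2})$. Taking $r$th roots gives the result. ∎

*Proof of Theorem 1.* Let $\bar A=A\,\mathbb E\bar Y^\rho$, so that $|\bar A|\asymp a$. By Proposition 1 and the assumptions,
$$
\hat\gamma^{(r)}/\gamma=1+\bar A(1-\rho)^{-r}+\xi_r,\qquad r=1,2,3.
$$
Here $\xi_r$ is the sampling error plus $o(\sqrt{k/m})$, and $\xi_r=O_P(\sqrt{k/m})=o_P(a)$. Expanding (5), we find
$$
\tilde\gamma/\gamma-1=\xi_1-2\nu(\xi_1-\xi_2)+\nu^2(\xi_1-2\xi_2+\xi_3)+o_P(\sqrt{k/m}).\tag{17}
$$

Let $k$ be fixed. By (16), $S/\gamma$ converges to Gamma$(k)$ with all moments, so Lyapunov's theorem and the delta method apply. At this limit, the influence function of $\kappa_r$ is the coefficient of $(-s)^r/r!$ in (11). The influence functions of $\hat\gamma^{(r)}/\gamma$, $r=1,2,3$, are therefore
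$$
-L_1/k,\qquad(-L_1+L_2)/k,\qquad(-L_1+2L_2-L_3)/k.
$$
That of (17) is $-(L_1-2\nu L_2+\nu^2L_3)/k$. By orthogonality, its variance is $v_k/k$.

Let $k\to\infty$. Then $\xi_1$ and $\xi_2$ are $o_P(\sqrt{k/m})$. By (16), $(S-\mathbb ES)/(\gamma\sqrt k)$ converges to $N(0,1)$ with all moments. Its third empirical cumulant is thus asymptotically normal with variance $6/m$. Hence $\sqrt{6m/k}\,\xi_3\xrightarrow dN(0,1)$, and the claim follows from $v_k\sim k^2\nu^4/6$. ∎

For the lower bounds we may assume $\gamma_1<1<\gamma_2$, after raising the data to a fixed power. We use the standard two-point argument. If two members of $\mathcal F$ with indices $\gamma',\gamma''$ give laws of $(S_1,\dots,S_m)$ at total variation distance below $1/2$, then
$$
\mathcal E_N\ge|\gamma'-\gamma''|/(\gamma'+\gamma'').\tag{18}
$$
For $F_{T,g}$ and Pareto (1), this distance is at most $\frac12(e^{m\chi^2}-1)^{1/2}$. Note also that the bound on $\eta$ in (1) equals $ae^{-\beta T}$ at $t_1$.

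*Proof of Theorem 2.* (i) The constraint in (6) gives $\sum_rw_r=1$. By Proposition 1,
$$
\Big|\sum_rw_r\hat\gamma^{(r)}/\gamma-1\Big|\le\mu_R\,\mathbb Ea_Y+O(a^2)+O_P(ak^{R/2}/\lambda).
$$
Since $k\to\infty$, (8) gives $\mathbb Ea_Y\sim a$. This proves (i).

(ii) Let $P$ be a minimizer in (6), and put $\zeta(t)=\mu_R-e^{-\beta t}\operatorname{sgn}P(t)$. The objective is differentiable at $P$, because $P$ has finitely many zeros. Testing the Lagrange condition against $P$ shows that the multiplier is $\mu_R$. Therefore
$$
\int_0^\infty\zeta(t)Q(t)e^{-t}dt=0\qquad\text{for all polynomials }Q\text{ with }\deg Q\le R.\tag{19}
$$

Take $g=\varepsilon\zeta+p\,\mathbf 1_{[0,1]}$, where $p$ is a polynomial of degree at most $R$. Consider the equations
$$
\mathbb E\{E+G(E)\}^r=r!,\qquad r=1,\dots,R+1.
$$
They are polynomial in $\varepsilon$ and the coefficients of $p$, and they hold at $(\varepsilon,p)=(0,0)$. Their linear parts are $\int gQ_re^{-t}dt$, where $Q_r(t)=re^t\int_t^\infty x^{r-1}e^{-x}dx$ has degree exactly $r-1$. The derivative in $p$ is therefore nonsingular, and the derivative in $\varepsilon$ vanishes by (19). The implicit function theorem gives a solution $p=O(\varepsilon^2)$.

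Fix $0<\alpha<1$, and take $\varepsilon=\pm\alpha a$ and $T=\sqrt{6\Lambda/k}$. Here $T\to0$, because $\Lambda=O(\log k)$. The distribution $F_{T,g}$ has index $1+\varepsilon\mu_R$. Its function $\eta$ satisfies
$$
|\eta(t_1e^t)|\le\{1+o(1)\}\,\alpha a\,e^{-\beta t_+},
$$
so $F_{T,g}\in\mathcal F$.

Next, $h(z)=-s\int_0^\infty e^{-sw}u(w)\,dw$, where $u=\bar f-f=e^{-t}g(t)/\{1+g(t)\}$ by (10). The function $g$ has at most $R+1$ jumps, and both $g$ and its piecewise derivative are $O(a)$. Integration by parts gives
$$
|h(z)|\le|u(0+)|+\int_{(0,\infty)}e^{w/2}\,|du(w)|\le Ca.
$$
The moment equations make $h$ vanish to order $R+2$ at zero. By Schwarz's lemma, $|h(z)|\le Ca|z|^{R+2}$.

Lemma 3(b) now gives $m\chi^2\le C\lambda^2/k^{R+1}+o(1)\to0$ for both signs of $\varepsilon$. The two laws of the reports thus approach each other in total variation. By (18), $\mathcal E_N\ge\alpha\mu_Ra$. Letting $\alpha\uparrow1$ proves (ii).

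Finally, suppose that $\mu_{R+1}=\mu_R$. Then (19) holds up to degree $R+1$, which forces $\zeta$ to change sign at least $R+2$ times. But $\zeta$ has the sign of $-P$ while $e^{-\beta t}>\mu_R$, and is positive afterwards. It therefore changes sign at most $R+1$ times, a contradiction. ∎

*Proof of Theorem 3.* For part (i), define $T_0$ by
$$
(1+2\beta)T_0=\Lambda-(k-1)\log(\Lambda/k).
$$
If $k\le c\Lambda$ with $c$ small, then $k\le\Lambda/(2+4\beta)\le T_0\le\Lambda$. Moreover, $ae^{-\beta T_0}$ is a constant multiple of $\{(\Lambda/k)^{k-1}/N\}^{\beta/(1+2\beta)}$.

*Upper bound in (i).* Let $\omega$ be the density of the sum of $k+1$ independent uniform variables on $[0,1]$. Then $\omega\in C^{k-1}$ and $|\omega^{(l)}|\le2^l$. Take $K(w)=e^w\omega(w-T_0)$, so that
$$
|K^{(l)}(w)|\le3^le^w\,\mathbf 1\{T_0\le w\le T_0+k+1\}.
$$
By (7), we have $k\le H$, and (12) holds with $B=Ce^{-\beta T_0}$. Also $|\phi(x)|\le C^ke^{T_0}\mathbf 1\{x\ge T_0\}$. Since $S/\theta\le(1+C\sqrt a)\sum_{i\le k}E_i$ and $\sqrt a\,T_0\to0$,
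$$
\mathbb P(S/\theta\ge T_0)\le Ce^{-T_0}\sum_{i<k}T_0^i/i!\le C^ke^{-T_0}(\Lambda/k)^{k-1}.
$$
We may therefore take $\sigma^2=C^ke^{T_0}(\Lambda/k)^{k-1}=C^k\lambda^2e^{-2\beta T_0}$. The quantity $\delta$ in Lemma 1 is then at most $C^kae^{-\beta T_0}$, which is $O(a)$ for small $c$. The lemma gives the bound.

*Upper bounds in (ii) and (iii).* In both cases $k\le H$ by (7). Let $\ell_R$ be the ordinary Laguerre polynomial, that is, the case $k=1$ of (11). For $1\le R\le k$, take
$$
K(w)=(-1-2\beta)^{-R}\ell_R(2bw).
$$
Then $\int Ke^{-w}dw=1$, because $\int\ell_R(2bw)e^{-w}dw=(1-2b)^R$. Cauchy's estimate for the generating function on $|z|=\varrho<1$ gives
$$
|K^{(l)}(w)|\le C_\varrho^{\,l+1}\{\varrho(1+2\beta)\}^{-R}\exp\{2b\varrho w/(1+\varrho)\}.
$$
The choice $\varrho=1/(8b)$ proves the first condition in (12), provided that $C^{R+1}\le H$. Any fixed $\varrho<1$ proves the second, with $B=C_\varrho\{\varrho(1+2\beta)\}^{-R}$.

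To bound $\sigma$, use $\ell_R(x)=\sum_i\binom Ri(-x)^i/i!$ to write
$$
\phi(x)=-\frac{(-1-2\beta)^{-R}}{2\pi i}\oint(1+s)^ke^{-sx}\Big(1+\frac{2b}s\Big)^R\frac{ds}{s^2}.
$$
On the circle $|s|=\frac14\sqrt{R/k}$, (10) gives
$$
\mathbb E\big|(1+s)^ke^{-sS/\theta}\big|^2\le(1+2|s|^2+C\sqrt a)^k\le Ce^R.
$$
By Minkowski's inequality, we may take $\sigma=C^R(k/R)^{(R+1)/2}$. Lemma 1 yields
$$
\mathcal E_N/a\le C_\varrho\{\varrho(1+2\beta)\}^{-R}+C^R(k/R)^{R/2}/\lambda,\tag{20}
$$
whenever $C^{R+1}\le H$ and the right side is bounded. Choose $\varrho$ with $\varrho(1+2\beta)>1$.

In (ii), take $R=\lfloor\alpha\Lambda\rfloor$ with $\alpha>0$ small. Then $C^{R+1}\le H$ by (7), and both terms of (20) are bounded by negative powers of $\lambda$.

In (iii), take $R=\lfloor(1-\alpha)\Lambda/\log(k/\Lambda)\rfloor$. Then $R\to\infty$, $R=o(\Lambda)$ and $\log(k/R)\sim\log(k/\Lambda)$. The second term of (20) is $\lambda^{-\alpha+o(1)}$, which is negligible compared with the first. Now let $\alpha\downarrow0$ and $\varrho\uparrow1$.

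*Lower bounds.* Take $g$ and $\delta$ from Lemma 4, with $\varepsilon=c'ae^{-\beta T}$ for a small constant $c'$. Then $|g|\le C\varepsilon$, and $F_{T,g}$ has index $1/(1+\delta)$. Its function $\eta$ equals $\delta\le\varepsilon$ below $t_1$, and satisfies $|\eta(t_1e^t)|\le C\varepsilon e^{-\beta t}$ for $t\ge0$. Hence $F_{T,g}\in\mathcal F$. We compare it with Pareto (1). For $J=O(\Lambda)$ we have $J\varepsilon\to0$, so (18) gives
$$
\mathcal E_N\ge c\,a\,e^{-\beta T}(1+2\beta)^{-J}\qquad\text{whenever }m\chi^2\le1/10.\tag{21}
$$

In (i) and (ii), take $J=1$. Since $ka\to0$, Lemma 3(a) gives
$$
m\chi^2\le C^lk\,e^{\Lambda-(1+2\beta)T}(l/T)^{l-1}.
$$
For (i), choose $l=k$ and $T=T_0+C'k$. The right side is at most $C^ke^{-C'k}$, which is below $1/10$ for large $C'$. By (21), $\mathcal E_N\ge C^{-k}ae^{-\beta T_0}$.

For (ii), choose $l=\lfloor\alpha\Lambda\rfloor\le k$ and $T=(1-\alpha)\Lambda/(1+2\beta)$. Then
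$$
\log(m\chi^2)\le\alpha\Lambda(C+\log\alpha)+o(\Lambda)\to-\infty
$$
for small $\alpha$. By (21), $\mathcal E_N\ge ca\lambda^{-2(1-\alpha)\beta/(1+2\beta)}$.

For (iii), take $T=\sqrt{6\Lambda/k}$ and $J=\lceil(1+\alpha)\Lambda/\log(k/\Lambda)\rceil$. Eventually $2\le J\le\Lambda/2$, so Lemma 3(b) gives $m\chi^2\le Cke^{-\alpha\Lambda}+o(1)\to0$. Apply (21) and let $\alpha\downarrow0$. ∎
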